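# On index policies for viscous restless bandits with arbitrarily many arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restless bandit is viscous if each passive arm changes state with probability at most $\delta$ per step. Such a model is close to a rested bandit, but the available guarantee for the Gittins index policy is proportional to $n\delta$, where $n$ is the number of arms. We ask whether the dependence on $n$ can be removed. It cannot be removed by any index computed arm by arm, including the Gittins and Whittle indices. It can be removed by an index that treats passive jumps as arrivals of new arms. With one activation per step and effective horizon $H$, the long-run average optimality gap of the resulting policy is $O(\delta H^3\log H)$ along the trajectory of any policy. This holds for every $n$, with no indexability or mixing assumption, and the analysis is tight up to the logarithm. We also determine the worst-case loss of the best fixed priority order up to absolute constants.

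**Keywords** Restless multi-armed bandits · Viscous bandits · Arm-acquiring bandits · Certainty equivalence · Gittins index · Whittle index

## 1 Introduction

When one arm is activated at a time and the others stay frozen, the Gittins index policy is optimal (Gittins, 1979). When passive arms move, the problem is intractable in general (Papadimitriou & Tsitsiklis, 1999), and one turns to heuristics such as the index of Whittle (1988). Whittle's policy is asymptotically optimal under a stability condition when a fixed fraction of the arms is active (Weber & Weiss, 1990), but it can perform poorly on indexable models (Ghosh et al., 2023). See Niño-Mora (2023) for a review.

Between these settings lie the *viscous* bandits of Sinha and Mahajan (2025, Sect. 2.5.4), whose passive arms are almost frozen. They take the rested bandit as a nominal model and bound the loss of its Gittins index policy. If each of $n$ arms moves with probability at most $\delta$ when passive, their bound has order $n\delta H^2$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. Earlier, Glazebrook et al. (2002) bounded the loss of Whittle's policy for dual speed bandits, whose passive dynamics are a slowed copy of the active ones.

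A bound proportional to $n\delta$ is informative only when the whole population is almost frozen. Among a million arms that each move once in a thousand steps, about a thousand move at every step. This leads to our question: *does the index theorem survive when each arm is almost frozen but the population is not?*

Our answer uses the arm-acquiring bandit, in which rested arms arrive according to an i.i.d. process. That model has an optimal index policy, whose index depends on the arrival law (Whittle, 1981; Weiss, 1988). Lai and Ying (1988) and Fay and Glazebrook (1992) study when the arrivals can be ignored. In a viscous bandit, a passive jump resembles an arrival. However, the arrival rates depend on the state and on past actions, and for large $n$ they can change abruptly. As far as we know, earlier results give no guarantee for general viscous bandits that vanishes with $\delta$ uniformly in $n$.

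We make three contributions.

1. We construct an index policy whose long-run average optimality gap is $O(\delta H^3\log H)$ for every $n$. The main tool is a bounded potential function that controls the effect of the arrival law on the value at all states simultaneously.
2. We show that every index computed arm by arm can have a long-run average gap of order $\min\{H,n\delta H^2\}$. Thus the bound of Sinha and Mahajan is sharp for that whole class.
3. We show that, for $n\ge H+3$, the best fixed priority order has worst-case gap of order $\min\{H,\delta H^3(1+n\delta)\}$.

Section 2 states the model and the results, Sect. 3 gives examples that establish lower bounds, Sect. 4 proves the upper bounds, and Sect. 5 concludes. The lower bound for priority orders is proved in Appendix A.

### 1.1 Notation used

Sets are written in sans serif and global states in bold. We put $H=1/(1-\gamma)$, $h=\lceil H\rceil$ and $L=\log_2(4H)$. For a kernel $P$, we write $Pf(x)=\sum_zP(x,z)f(z)$. For $b\in[0,1)$, we set $b^0=1$ and $b^\infty=0$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

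## 2 Problem formulation and main results

### 2.1 Viscous restless bandits

There are $n$ arms with finite, disjoint state spaces, whose union is $\mathsf X$. We identify a global state $\boldsymbol s=(s^1,\dots,s^n)$ with the subset $\{s^1,\dots,s^n\}$ of $\mathsf X$.

Exactly one arm is activated at each time. An active arm in state $x$ earns $r(x)\in[0,1]$ and moves according to $P(x,\cdot)$. A passive arm in state $x$ earns nothing, jumps to $z\ne x$ with probability $J(x,z)$, and otherwise stays at $x$. Transitions are independent across arms.

**Assumption 1** For some $\delta\in(0,1)$, we have $\sum_zJ(x,z)\le\delta$ for all $x\in\mathsf X$.

Up to normalization, this is viscosity in total variation. Let $V^\pi$ be the expected discounted reward of a policy $\pi$, let $V^*$ be the optimal value, and define

$$\mathrm{Gap}^\pi(\boldsymbol s)=V^*(\boldsymbol s)-V^\pi(\boldsymbol s)\in[0,H].$$

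**Remark 1** The option of activating no arm is modeled by an extra one-state arm. Passive rewards are removed by a standard transformation. If $g(x)$ is the value of leaving an arm passive forever, replace its passive reward by zero and its active reward by $r+\gamma Pg-g$. This leaves all gaps unchanged. Our upper bounds then hold after multiplication by the span of the new rewards, which is at most $2H$ when the original rewards lie in $[0,1]$.

### 2.2 The arrival index

For $\mathsf C\subseteq\mathsf X$, let $\tau_{\mathsf C}$ be the first time $t\ge0$ at which the chain with kernel $P$ is outside $\mathsf C$. For $b\in[0,1)$ and a set $\mathsf Y\subseteq\mathsf X$ of *sources*, define

$$\psi_{\mathsf C,b}(x)=\mathbb E_x[b^{\tau_{\mathsf C}}],\qquad \rho_{\mathsf C,b}(y)=1-\sum_zJ(y,z)\bigl(1-\psi_{\mathsf C,b}(z)\bigr),$$

$$F_{\mathsf C,\mathsf Y}(b)=\gamma\prod_{y\in\mathsf Y}\rho_{\mathsf C,b}(y).$$

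The function $F_{\mathsf C,\mathsf Y}$ is a power series with nonnegative coefficients, so it is convex. Its values lie in $(0,\gamma]$. It therefore has a unique fixed point $\beta(\mathsf C,\mathsf Y)\in(0,\gamma]$. Enlarging $\mathsf C$ or $\mathsf Y$ cannot increase $F_{\mathsf C,\mathsf Y}$, and hence cannot increase $\beta(\mathsf C,\mathsf Y)$.

**Definition 1** (Arrival index) Give each state $x$ a budget $1-r(x)$. Start with $\mathsf C=\emptyset$ and lower a level $u$ from $H$ at unit speed. While $x\notin\mathsf C$, it spends its budget at rate $1-bP\psi_{\mathsf C,b}(x)$, where $b=\beta(\mathsf C,\mathsf Y)$. When its budget is exhausted, $x$ joins $\mathsf C$, and the current level is its index $\nu_{\mathsf Y}(x)$.

All spending rates are at least $1/H$, so $\nu_{\mathsf Y}(x)\in[0,H]$. Write

$$\mathsf C_u=\{x:\nu_{\mathsf Y}(x)>u\},\qquad \beta_u=\beta(\mathsf C_u,\mathsf Y),\qquad \psi_u=\psi_{\mathsf C_u,\beta_u}.$$

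Then the definition says that

$$\int_{\nu_{\mathsf Y}(x)}^H\bigl(1-\beta_uP\psi_u(x)\bigr)\,du=1-r(x).\tag{1}$$

This is the index of Whittle (1981) for a particular arrival law (see Lemma 1), and $\nu_\emptyset/H$ is the Gittins index. The construction has at most $|\mathsf X|$ stages. Each stage solves one scalar equation, and evaluating that equation takes one linear system per arm.

**Definition 2** In state $\boldsymbol s$, the *arrival index policy* $\mu$ activates an arm that maximizes $\nu_{\boldsymbol s}(s^i)$. Its static version $\mu_{\boldsymbol s_0}$ activates an arm that maximizes $\nu_{\boldsymbol s_0}(s^i)$, where $\boldsymbol s_0$ is the initial state.

Ties are always broken by arm number.

### 2.3 Problem formulation: dependence on the number of arms

A *local index rule* assigns to each state a number that depends only on the model of its own arm and on $n,\delta,\gamma$. It activates an arm with the largest number. The Gittins and Whittle policies are of this type.

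A *priority policy* activates the arm whose state ranks highest in a fixed total order on $\mathsf X$. The order may depend on the whole model and on the initial state. The policy $\mu_{\boldsymbol s_0}$ is of this type.

**Problem 1** Determine the worst-case gaps of these two classes under Assumption 1. Find a tractable policy with a guarantee that vanishes with $\delta$ uniformly in $n$.

### 2.4 Main results

We sum the gaps over the states visited, a criterion also used in discounted reinforcement learning (He et al., 2021). Here the states may be generated by any policy $\sigma$, such as $\mu$ itself or an optimal policy.

**Theorem 1** *For every model satisfying Assumption 1, every initial state, every (possibly history-dependent) policy $\sigma$ and every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E^\sigma\bigl[\mathrm{Gap}^\mu(\boldsymbol S_t)\bigr]\le\Bigl(7\delta H^3+\frac{H^2}{T}\Bigr)\log_2(4H).\tag{2}$$

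See Sect. 4.3 for the proof. No local index rule has such a guarantee.

**Theorem 2** *Let $H\ge2$, $n\ge3$ and $\delta\in(0,1)$. For every local index rule $\pi$, there are a model satisfying Assumption 1 and an initial state such that*

$$\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E^\pi\bigl[\mathrm{Gap}^\pi(\boldsymbol S_t)\bigr]\ge c\min\{H,\,n\delta H^2\}.$$

*The arms can be taken to be indexable, with at most two states each.*

This is proved in Sect. 3.1. The next two results concern a single initial state and settle the case of priority policies.

**Proposition 1** *Under Assumption 1, for every $\boldsymbol s_0$ and for both $\pi=\mu$ and $\pi=\mu_{\boldsymbol s_0}$,*

$$\mathrm{Gap}^\pi(\boldsymbol s_0)\le5\delta H^3(1+n\delta).$$

**Proposition 2** *Let $H\ge2$, $n\ge H+3$ and $\delta\in(0,1)$. There are a model satisfying Assumption 1 and a state $\boldsymbol s_0$ such that every priority policy $\pi$ has*

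$$\mathrm{Gap}^\pi(\boldsymbol s_0)\ge c\min\{H,\,\delta H^3(1+n\delta)\}.$$

See Sect. 4.4 and Appendix A for the proofs.

### 2.5 Discussion of the results

#### 2.5.1 The dependence on the number of arms

For fixed $\gamma\ge1/2$ and $n\ge H+3$, the worst-case gaps have the following exact orders.

| Policy | Criterion | Order of the gap |
|---|---|---|
| Best local index rule | Initial state or long-run average | $\min\{1,n\delta\}$ |
| Best priority policy | Initial state | $\min\{1,\delta+n\delta^2\}$ |
| Arrival index policy $\mu$ | Long-run average | $\delta$ |

The upper bound in the first row is that of Sinha and Mahajan (2025). Thus local indices work for $n\ll\delta^{-1}$ and fixed priorities work for $n\ll\delta^{-2}$. The recomputed index works for all $n$ in the time-averaged sense.

#### 2.5.2 The role of time averaging

Sections 3.2 and 3.3 show that both terms of (2) are tight for $\mu$, up to the logarithm. In particular, when $n$ is very large, $\mu$ can have a gap of order $H$ at some states. Theorem 1 says that no policy can visit such states often.

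## 3 Some illustrative examples

In this section and in Appendix A, we take $H\ge2$, so that $\gamma^H\ge1/4$. We call $1-r(x)$ the *cost* of state $x$, and write $D^\pi=H-V^\pi$ and $D^*=H-V^*$. A *safe arm* has a single state. A *jackpot* is a state of cost zero that is absorbing under both actions. Any arms left unspecified are safe arms of cost one.

### 3.1 An example where local indices fail

Let $\epsilon=(1-\gamma)/\gamma\in(0,1]$, so that $\gamma(1+\epsilon)=1$ and $\gamma\epsilon=1/H$. Let $\xi=\min\{\xi_0,(n-2)\delta/\epsilon\}$, where $\xi_0$ is a small absolute constant. Since $\xi\ge c\min\{1,n\delta H\}$, Theorem 2 follows once we exhibit an average gap of $c\xi H$.

Arm 1 is safe, with cost $k=\frac23(1+\xi/24)$. Every other arm is either *on* (cost zero) or *off* (cost one).

- An arm that is on is frozen when passive, and turns off with probability $\epsilon$ when active.
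- When off, arm 2 is frozen when passive, and turns on with probability $\epsilon$ when active.
- When off, each of the arms $3,\dots,n$ turns on with probability $p$ under either action.

These arms are indexable. Indeed, let $v_\lambda$ be the single-arm value with subsidy $\lambda$ for passivity. At a state where both actions have the same transitions, passivity is optimal exactly when $\lambda\ge r(x)$. At a passively frozen state, it is optimal exactly when $v_\lambda(x)-\lambda H=0$, and this quantity is nonnegative and nonincreasing in $\lambda$.

A local rule ranks the states of arms 1 and 2 without knowing $p$. We choose $p$ according to this ranking.

**Case 1: arm 1 outranks some state of arm 2.** Take $p=0$. Start arm 2 in that state and arms $3,\dots,n$ off. The global state never changes, and $D^\pi\ge kH$. Always activating arm 2 costs $2H/3$ from off and $H/3$ from on. The gap is therefore at least $\xi H/36$ at all times.

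**Case 2: both states of arm 2 outrank arm 1.** Then $\pi$ never activates arm 1. Take $p=\xi\epsilon/(n-2)\le\delta$, and let $N$ be the number of arms that are on.

We first bound $D^*$. Consider the policy that activates an arm that is on if there is one, and arm 1 otherwise. Put

$$d_1=\frac{k}{1-\gamma(1-p/2)^{n-2}}=\frac{2H}3\Bigl(1-\frac{11\xi}{24}+O(\xi^2)\Bigr).$$

The function $d_12^{-N}$ is a supersolution of this policy's cost equation. At $N=0$ this is the definition of $d_1$, and at $N\ge1$ it follows from $\gamma(1+\epsilon)=1$. Hence $D^*\le d_12^{-N}$.

We next bound $D^\pi$. Choose $\omega\in[\frac12,\frac{1+\xi}2]$ with $2\omega=1+\xi\omega(1-\omega+\epsilon\omega)$, which exists by continuity. Equivalently,

$$\gamma\Bigl(1+\frac{\epsilon\omega}{1-\omega}\Bigr)(1-\xi\epsilon\omega)=1.\tag{3}$$

We have $\omega=\frac12+\xi(1+\epsilon)/8+O(\xi^2)$. Define $d_2$ by $1-1/d_2=\gamma(1-\epsilon\omega)(1-\xi\epsilon\omega)$. Then

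$$d_2=\frac{H}{1+\omega(1+\xi)-\xi\epsilon\omega^2}=\frac{2H}3\Bigl(1-\frac{(5-\epsilon)\xi}{12}+O(\xi^2)\Bigr).$$

For small $\xi_0$, it follows that $d_2-d_1\ge c\xi H$.

Let $f=d_2(1-\omega)^N$. Let $\Delta(\boldsymbol s)$ be the one-step cost of $\pi$ plus $\gamma\mathbb Ef(\boldsymbol S')-f(\boldsymbol s)$, where $\boldsymbol S'$ is the next state. The off arms among $3,\dots,n$ contribute a factor of at least $1-\xi\epsilon\omega$ to $\mathbb Ef(\boldsymbol S')/f(\boldsymbol s)$. So (3) gives $\Delta\ge0$ when the active arm is on. The definition of $d_2$ gives $\Delta\ge1-(1-\omega)^N$ when it is off. Moreover,

$$D^\pi-f=\mathbb E^\pi\sum_{t\ge0}\gamma^t\Delta(\boldsymbol S_t)\ge0.\tag{4}$$

Start from any state. The time-averaged state distributions under $\pi$ converge to an invariant distribution. Under it, let $q_0$ be the probability that $N=0$, and let $q_1$ be the probability that $N\ge1$ and the active arm is off. The mean increment of $N$ is zero, so

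$$\epsilon(1-q_0-q_1)\le\epsilon(q_0+q_1)+\xi\epsilon.$$

Hence $q_0+q_1\ge1/3$.

If $q_0\ge1/6$, the average gap is at least $(d_2-d_1)/6$. Otherwise $q_1\ge1/6$, and (4) shows that the average of $D^\pi-f$ is at least $H/12$. Also,

$$f-D^*\ge-d_2\bigl(2^{-N}-(1-\omega)^N\bigr)\ge-H(\omega-\tfrac12)\ge-\xi H/2.$$

The average gap is then at least $H/12-\xi H/2$. This proves Theorem 2. □

### 3.2 An example with a persistent gap

A *seed* is an arm that starts in a *fresh* state, which is frozen when passive. One activation moves it to a *planted* state of cost one. A planted seed stays put when active, and jumps to a jackpot with probability $p$ when passive.

Take $n\ge h+1$ and $p=\min\{\delta,H^{-2}\}$. Use a safe arm of cost $\frac12$ and $h$ seeds whose fresh cost is $\frac12+\eta$, with $\eta>0$ small. No arm can jump from the initial state, so $\mu$ follows the Gittins index there. It activates the safe arm forever, and the state never changes.

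Consider instead planting all the seeds and then using the safe arm, switching to a jackpot as soon as one appears. This saves at least

$$\tfrac12\sum_{t\ge2h}\gamma^t\bigl(1-(1-p)^{h^2}\bigr)-\eta h.$$

For small $\eta$, this is at least $c\min\{H,\delta H^3\}$. So the first term of (2) is needed.

### 3.3 An example with a transient gap

Fix any $\delta\in(0,1)$. Arm 1 is safe with reward $r_0=\gamma^h/2$. Arm 2 is rested and reaches a jackpot after $h$ activations of reward zero. Each other arm starts at $0$ on the path $0,1,\dots,h$. It advances one step with probability $\delta$ when passive and stays put when active. State $h$ is a jackpot, and the other states have reward zero.

At times $t\le h-2$, every possible jump leads to a state of Gittins index zero. Such jumps do not affect Definition 1, so $\nu_{\boldsymbol S_t}=\nu_\emptyset$ and $\mu$ activates arm 2. No jackpot can appear before time $h$. Therefore

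$$V^\mu(\boldsymbol S_t)\le r_0\gamma^{h-1-t}+\gamma^{h-t}H.$$

As $n\to\infty$, some passive arm reaches its jackpot at time $h$ with probability tending to one. Comparing with the policy that uses arm 1 until then gives

$$\mathbb E^\mu\bigl[\mathrm{Gap}^\mu(\boldsymbol S_t)\bigr]\ge r_0\gamma^h(h-1-t)-o(1).$$

For large $n$, the initial gap is at least $cH$, and the first $h$ gaps sum to at least $cH^2$. So the second term of (2) is needed, however small $\delta$ is.

## 4 Proof of main results

### 4.1 Roadmap of the proof

For $\mathsf Y\subseteq\mathsf X$, consider the following *auxiliary bandit*. Its state is a finite nonempty multiset $M$ of elements of $\mathsf X$. Activating $x\in M$ earns $r(x)$ and moves $x$ according to $P$, while the other elements stay frozen. In addition, each source $y\in\mathsf Y$ independently adds a new element $z$ with probability $J(y,z)$, and otherwise adds nothing. The sources never change. Let $M'$ denote the next state and $W(M;\mathsf Y)$ the optimal value.

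We use $U(\boldsymbol s)=W(\boldsymbol s;\boldsymbol s)$ as an approximate value function. Its Bellman error comes mainly from changes in the set of sources. New sources can have a large effect at once, but existing sources disappear only slowly. We charge both effects to a bounded potential. Since the potential can fall only slowly, on average it can rise only slowly.

If $\delta>1/(2H)$, Theorem 1 and Proposition 1 follow from $\mathrm{Gap}\le H$. We therefore assume $\delta\le1/(2H)$ throughout this section.

### 4.2 Preliminary results

For $\psi:\mathsf X\to[0,1]$, write $\psi(M)=\prod_{x\in M}\psi(x)$. The first lemma and its verification argument are due to Whittle (1980, 1981). We include the proof because we need this particular form.

**Lemma 1** *In the auxiliary bandit, it is optimal to activate an element with the largest index $\nu_{\mathsf Y}$, and*

$$W(M;\mathsf Y)=H-\int_0^H\psi_u(M)\,du.\tag{5}$$

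**Proof** Let $w(M)$ be the right side of (5). If $x$ is activated, the fixed point equation for $\beta_u$ gives

$$\gamma\,\mathbb E\psi_u(M')=\beta_uP\psi_u(x)\,\psi_u(M-x).\tag{6}$$

For $u<\nu_{\mathsf Y}(x)$ we have $\psi_u(x)=\beta_uP\psi_u(x)$, and otherwise $\psi_u(x)=1$. Using (1), we obtain

$$w(M)-r(x)-\gamma\mathbb Ew(M')=\int_{\nu_{\mathsf Y}(x)}^H\bigl(1-\beta_uP\psi_u(x)\bigr)\bigl(1-\psi_u(M-x)\bigr)\,du.$$

This is nonnegative, and it vanishes when $x$ has the largest index. Thus $w$ is the bounded solution of the Bellman equation. □

The value $W(M;\mathsf Y)$ is nondecreasing in $\mathsf Y$, because additional arrivals can be ignored. Also, if $M_j$ consists of $j$ copies of $x$, then (5) gives

$$\nu_{\mathsf Y}(x)=\lim_{j\to\infty}W(M_j;\mathsf Y).\tag{7}$$

We now measure the influence of one source $y\in\mathsf Y$. Keep the sets $\mathsf C_u$ that belong to $\mathsf Y$, and define

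$$\tilde\beta_u=\beta(\mathsf C_u,\mathsf Y-y)\ge\beta_u,\qquad a_u=\frac{\tilde\beta_u-\beta_u}{1-\tilde\beta_u},\qquad e(y,\mathsf Y)=\int_0^Ha_u\,du.$$

Our potential is

$$\Psi(\mathsf Y)=\int_0^H\log_2\bigl(H(1-\beta_u)\bigr)\,du\ \in\ [0,H\log_2H].$$

**Lemma 2** *For all $\mathsf Y$, all $y\in\mathsf Y$ and all $M$:*

(a) $e(y,\mathsf Y)\le\delta H^2$ *and* $\sum_{y\in\mathsf Y}e(y,\mathsf Y)\le H^2$;

(b) $0\le W(M;\mathsf Y)-W(M;\mathsf Y-y)\le e(y,\mathsf Y)$;

(c) $e(y,\mathsf Y)\le\Psi(\mathsf Y)-\Psi(\mathsf Y-y)\le L\,e(y,\mathsf Y)$.

**Proof** (a) Fix $u$ and write $\rho=\rho_{\mathsf C_u,\beta_u}$. The function $g(b)=F_{\mathsf C_u,\mathsf Y-y}(b)-b$ is convex, with $g(\tilde\beta_u)=0$ and $g(1-)\le-1/H$. Convexity at the points $\beta_u\le\tilde\beta_u<1$ gives

$$0\le(1-\tilde\beta_u)\,g(\beta_u)-(\tilde\beta_u-\beta_u)/H.$$

Therefore

$$a_u\le Hg(\beta_u)=H\gamma\,\bigl(1-\rho(y)\bigr)\prod_{y'\in\mathsf Y-y}\rho(y').\tag{8}$$

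Since $1-\rho(y)\le\delta$, we get $a_u\le\delta H$. The sum over $y$ of the right side of (8) is $H\gamma$ times the probability that exactly one of a family of independent events occurs, so it is at most $H$. Integrating over $u$ proves (a).

(b) Only the upper bound needs proof. We have $1+a_u=(1-\beta_u)/(1-\tilde\beta_u)$, and $\sum_{j<N}b^j$ is nondecreasing in $b$. Hence

$$1-\beta_u^N\le(1+a_u)(1-\tilde\beta_u^N),\qquad N\in\{0,1,\dots,\infty\}.\tag{9}$$

Put $\tilde\psi_u=\psi_{\mathsf C_u,\tilde\beta_u}$ and

$$v(M)=H-\int_0^H(1+a_u)\,\tilde\psi_u(M)\,du.$$

Activate an element $x\in M$ with the largest index $\nu_{\mathsf Y}$. Let $\mathbb E$ and $\tilde{\mathbb E}$ refer to the source sets $\mathsf Y$ and $\mathsf Y-y$. Identity (6) also holds with $\tilde{\mathbb E},\tilde\psi_u,\tilde\beta_u$. We claim that

$$\psi_u(M)-\gamma\mathbb E\psi_u(M')\le(1+a_u)\bigl(\tilde\psi_u(M)-\gamma\tilde{\mathbb E}\tilde\psi_u(M')\bigr).$$

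If $u<\nu_{\mathsf Y}(x)$, both sides vanish. Otherwise no element of $M$ is in $\mathsf C_u$. The claim is then the expectation of (9), with $N=1+\tau_{\mathsf C_u}$ and the chain started from $P(x,\cdot)$.

Integrating the claim and using Lemma 1 gives

$$v(M)-\gamma\tilde{\mathbb E}v(M')\le W(M;\mathsf Y)-\gamma\mathbb EW(M';\mathsf Y)=r(x).$$

By iteration, $v\le W(\cdot\,;\mathsf Y-y)$.

Next apply (9) with $N$ equal to the sum of independent copies of $\tau_{\mathsf C_u}$, one started from each element of $M$. This gives $(1+a_u)\tilde\psi_u(M)-\psi_u(M)\le a_u$. Thus $W(M;\mathsf Y)-v(M)\le e(y,\mathsf Y)$, which proves (b).

(c) Write $e=e(y,\mathsf Y)$, so that $e\le H$. Let $\mathsf C_u^-$ be the sets that belong to $\mathsf Y-y$. By (b) and (7), $0\le\nu_{\mathsf Y}-\nu_{\mathsf Y-y}\le e$. Hence

$$\mathsf C_u^-\subseteq\mathsf C_u\subseteq\mathsf C_{u-e}^-.$$

Define

$$f(u)=\log_2\bigl(H(1-\beta(\mathsf C_u^-,\mathsf Y-y))\bigr),\qquad\tilde f(u)=\log_2\bigl(H(1-\tilde\beta_u)\bigr).$$

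Both functions take values in $[0,\log_2H]$. The inclusions give $f(u)\le\tilde f(u)$ for all $u$, and $\tilde f(u)\le f(u-e)$ for $u\ge e$. It follows that $0\le\int_0^H(\tilde f-f)\,du\le e\log_2H$. Finally,

$$\Psi(\mathsf Y)-\Psi(\mathsf Y-y)=\int_0^H\log_2(1+a_u)\,du+\int_0^H(\tilde f-f)\,du.$$

Since $a_u\le\delta H\le1$, we have $a_u\le\log_2(1+a_u)\le2a_u$. This proves (c). □

For the next three lemmas, fix a global state $\boldsymbol s$ and an active arm $i$. Let $\boldsymbol S'$ be the next state of the viscous bandit. Let $M'$ be the next state of the auxiliary bandit with state $\boldsymbol s$ and sources $\boldsymbol s$. Let $\mathsf R\subseteq\boldsymbol s\cap\boldsymbol S'$ consist of the states of the passive arms that do not jump.

**Lemma 3** *For every fixed $\mathsf Y\subseteq\mathsf X$,*

$$0\le\mathbb EW(M';\mathsf Y)-\mathbb EW(\boldsymbol S';\mathsf Y)\le\delta H.$$

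**Proof** By (5), it suffices to prove $0\le\mathbb E\psi(\boldsymbol S')-\mathbb E\psi(M')\le\delta$ for every $\psi:\mathsf X\to[0,1]$. Put $q_j=\sum_zJ(s^j,z)$ and

$$\rho_j=1-q_j+J\psi(s^j),\qquad f_j=(1-q_j)\psi(s^j)+J\psi(s^j),\qquad g_j=\psi(s^j)\rho_j.$$

Then

$$\mathbb E\psi(\boldsymbol S')=P\psi(s^i)\prod_{j\ne i}f_j,\qquad\mathbb E\psi(M')=P\psi(s^i)\,\rho_i\prod_{j\ne i}g_j.$$

We have $f_j-g_j=J\psi(s^j)(1-\psi(s^j))\in[0,\delta(1-g_j)]$, which gives the lower bound. The polynomial $\theta\mapsto\prod_{j\ne i}(g_j+\theta(1-g_j))$ is convex on $[0,1]$ and equals one at $\theta=1$. Hence

$$\prod_{j\ne i}f_j\le(1-\delta)\prod_{j\ne i}g_j+\delta\le\rho_i\prod_{j\ne i}g_j+\delta,$$

which gives the upper bound. □

**Lemma 4** *Suppose that a set function $f$ satisfies $0\le f(\mathsf Z)-f(\mathsf Z-y)\le K\,e(y,\mathsf Z)$ whenever $y\in\mathsf Z\subseteq\boldsymbol s$. Then $f(\boldsymbol s)-\mathbb Ef(\mathsf R)\le3K\delta H^2$.*

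**Proof** By Lemma 2(a), removing $s^i$ lowers $f$ by at most $K\delta H^2$. Let $\mathsf Z_p$ contain each element of $\boldsymbol s-s^i$ independently with probability $p$, and put $\phi(p)=\mathbb Ef(\mathsf Z_p)$. By monotonicity, $\mathbb Ef(\mathsf R)\ge\phi(1-\delta)$. Differentiating the product measure (the Margulis–Russo formula) and using Lemma 2(a) gives

$$p\,\phi'(p)=\mathbb E\sum_{y\in\mathsf Z_p}\bigl(f(\mathsf Z_p)-f(\mathsf Z_p-y)\bigr)\le KH^2.$$

Since $\delta\le1/2$, we get $\phi(1)-\phi(1-\delta)\le2K\delta H^2$. □

**Lemma 5** *Let $B=r(s^i)+\gamma\mathbb EU(\boldsymbol S')-U(\boldsymbol s)$. If $i=\mu(\boldsymbol s)$, then*

$$B\ge-4\delta H^2.\tag{10}$$

*For every $i$,*

$$B\le\gamma\,\mathbb E\bigl[\Psi(\boldsymbol S')-\Psi(\boldsymbol s)\bigr]+3\delta H^2L\tag{11}$$

*and*

$$B\le\delta H^2(1+n\delta).\tag{12}$$

**Proof** By Lemma 2(b), the function $f(\mathsf Z)=\inf_M[W(M;\mathsf Z)-W(M;\boldsymbol s)]$ satisfies the hypothesis of Lemma 4 with $K=1$. Also $f(\boldsymbol s)=0$. Together with Lemma 3, this gives

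$$\mathbb EU(\boldsymbol S')\ge\mathbb EW(\boldsymbol S';\mathsf R)\ge\mathbb EW(\boldsymbol S';\boldsymbol s)-3\delta H^2\ge\mathbb EW(M';\boldsymbol s)-4\delta H^2.$$

If $i=\mu(\boldsymbol s)$, then $r(s^i)+\gamma\mathbb EW(M';\boldsymbol s)=U(\boldsymbol s)$ by Lemma 1. This proves (10).

For any $i$, monotonicity, Lemma 3 and the Bellman inequality give $r(s^i)+\gamma\mathbb EW(\boldsymbol S';\mathsf R)\le U(\boldsymbol s)$. Hence

$$B\le\gamma\,\mathbb E\bigl[W(\boldsymbol S';\boldsymbol S')-W(\boldsymbol S';\mathsf R)\bigr].$$

Add the sources of $\boldsymbol S'\setminus\mathsf R$ one at a time. By Lemma 2(b) and (c), the bracket is at most $\Psi(\boldsymbol S')-\Psi(\mathsf R)$. Lemma 4 with $f=\Psi$ and $K=L$ now gives (11).

By Lemma 2(a) and (b), the bracket is also at most $\delta H^2|\boldsymbol S'\setminus\mathsf R|$. Since $\mathbb E|\boldsymbol S'\setminus\mathsf R|\le1+n\delta$, this gives (12). □

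### 4.3 Proof of Theorem 1

Summing (10) with discounting along $\mu$ gives

$$V^\mu\ge U-4\delta H^3.\tag{13}$$

Now sum (11) along an optimal policy $\pi^*$ started at $\boldsymbol s$. Since $\gamma^{t+1}=\sum_{j>t}(1-\gamma)\gamma^j$, we obtain

$$V^*(\boldsymbol s)\le U(\boldsymbol s)+3\delta H^3L+\sum_{j\ge1}(1-\gamma)\gamma^j\,\mathbb E^{\pi^*}\bigl[\Psi(\boldsymbol S_j)-\Psi(\boldsymbol s)\bigr].\tag{14}$$

We next replace $\pi^*$ by an arbitrary policy $\sigma$. Run both from $\boldsymbol s$, using the same randomness for passive transitions. An arm that neither policy has activated is in the same state in both systems. So at time $j$ the two global states differ in at most $2j$ arms. By Lemma 2(a) and (c), changing the state of one arm changes $\Psi$ by at most $\delta H^2L$. Therefore

$$\mathbb E^{\pi^*}\Psi(\boldsymbol S_j)\le\mathbb E^\sigma\Psi(\boldsymbol S_j)+2j\delta H^2L.$$

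Combine this with (13) and (14), and use $\sum_j(1-\gamma)\gamma^jj\le H$ and $L\ge2$. The result is

$$\mathrm{Gap}^\mu(\boldsymbol s)\le7\delta H^3L+\sum_{j\ge1}(1-\gamma)\gamma^j\,\mathbb E^\sigma\bigl[\Psi(\boldsymbol S_j)-\Psi(\boldsymbol s)\bigr].\tag{15}$$

Apply (15) at each time $t<T$, conditionally on the history and with the continuation of $\sigma$. Since $0\le\Psi\le H\log_2H$, telescoping gives

$$\sum_{t<T}\bigl(\Psi(\boldsymbol S_{t+j})-\Psi(\boldsymbol S_t)\bigr)\le jH\log_2H.$$

Hence $\sum_{t<T}\mathbb E^\sigma[\mathrm{Gap}^\mu(\boldsymbol S_t)]\le7\delta H^3LT+H^2\log_2H$, which implies (2). □

### 4.4 Proof of Proposition 1

Summing (12) along $\pi^*$ gives $V^*\le U+\delta H^3(1+n\delta)$. With (13), this proves the bound for $\mu$.

For the static policy, put $w=W(\cdot\,;\boldsymbol s_0)$. Let $N_t$ be the number of arms whose state at time $t$ differs from their initial state. Under any policy, $\mathbb EN_t\le t(1+n\delta)$.

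The outputs of any two sources can be coupled to agree with probability at least $1-\delta$. So replacing the sources $\boldsymbol S_t$ by $\boldsymbol s_0$ for one step changes $\mathbb Ew(M')$ by at most $\delta HN_t$. By Lemmas 1 and 3, the error

$$r(S_t^i)+\gamma\,\mathbb E\bigl[w(\boldsymbol S_{t+1})\mid\boldsymbol S_t,i\bigr]-w(\boldsymbol S_t)$$

is at most $\delta HN_t$ for every action $i$. It is at least $-\delta H(1+N_t)$ for the action of $\mu_{\boldsymbol s_0}$. Summing along $\pi^*$ and along $\mu_{\boldsymbol s_0}$ bounds the gap by $\delta H^2+2\delta H^3(1+n\delta)$. □

## 5 Conclusions

For a viscous bandit with many arms, the arm-acquiring bandit is a better nominal model than the rested bandit. Its index, recomputed from the current jump rates, has a time-averaged gap of order $\delta$ for any number of arms. No index computed arm by arm has this property.

Our results concern finite arms, one activation per step, and viscosity in total variation. We do not know whether the logarithm in (2) is necessary, or whether another tractable policy can improve on the factor $H^3$.

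## A Proof of Proposition 2

We use the conventions of Sect. 3 and give two models. One has gap at least $c\min\{H,n\delta^2H^3\}$, and the other has gap at least $c\min\{H,\delta H^3\}$. The larger of these proves the proposition.

### A.1 The term $n\delta^2H^3$

Let $p=\min\{\delta,1/(H\sqrt n)\}$ and $\kappa=np^2H^2\le1$.

- Arm 1 is safe, with a cost $k$ chosen below.
- Arm 2 is rested and has cost one. Each activation moves it to a jackpot with probability $1/H$.
- Each other arm starts at $0$ on the path $0,1,2$ and advances with probability $p$ under either action. States $0$ and $1$ have cost one, and state $2$ is a jackpot.

The probability that none of the arms $3,\dots,n$ has reached a jackpot by time $t$ is

$$G(t)=\bigl[(1-p)^{t-1}(1+(t-1)p)\bigr]^{n-2}.$$

The second difference of $\ln G$ at $t\ge1$ equals

$$(n-2)\ln\Bigl(1-\frac{p^2}{(1+(t-1)p)^2}\Bigr).$$

It always lies in $[-2\kappa/H^2,0]$, and it is at most $-c\kappa/H^2$ for $t\le3h$. Since $G(0)=G(1)=1$, we also have $G(t)\ge c$ for $t\le3h$.

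Put $w_t=\gamma^tG(t)$ and $R_t=\sum_{j\ge1}w_{t+j}/w_t\le H$. Then

$$R_t-R_{t+1}=\sum_{j\ge1}\frac{w_{t+j}}{w_t}\Bigl(1-\frac{G(t+j+1)G(t)}{G(t+j)G(t+1)}\Bigr).$$

Every term is nonnegative. For $t\le2h$ and $j\le h$, the $j$th term is at least $c\kappa j/H^2$. Thus $R_t$ is nonincreasing, and $R_t-R_{t+1}\ge c\kappa$ for $t\le2h$.

Set $k=1/(1+R_h/H)\in[\frac12,1]$. Consider the policy that uses arm 2 before time $T$ and arm 1 afterwards, switching to a jackpot as soon as one appears. Its cost is

$$\Gamma(T)=\sum_{t<T}\gamma^tw_t+k\gamma^T\sum_{t\ge T}w_t,$$

and

$$\Gamma(T+1)-\Gamma(T)=\frac kH\,\gamma^Tw_T\,(R_h-R_T).$$

Summing these increments shows that both $\Gamma(0)$ and $\Gamma(\infty)$ exceed $\Gamma(h)$ by at least $c\kappa H$.

Now take any priority policy. If it ranks arm 1 above the initial state of arm 2, it never activates arm 2 and costs at least $\Gamma(0)$. Otherwise it pays one per step until some jackpot appears, and costs at least $\Gamma(\infty)$. Its gap is therefore at least $c\kappa H=c\min\{H,n\delta^2H^3\}$.

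### A.2 The term $\delta H^3$

Let $a\le1/8$ be an absolute constant chosen below. Put $p=\min\{\delta,a/H^2\}$ and $\eta=apH^2\le a^2$. We use $h+2\le n$ arms:

- $h$ seeds as in Sect. 3.2, with fresh cost $\eta$;
- a rested *job*, which costs zero for $h$ activations and then enters an absorbing state of cost one;
- a rested *coin*, which costs zero for one activation and then enters an absorbing state of random cost $k$. Here $k=1$ with probability $a^2$, and $k=a^2$ otherwise.

We may draw $k$ in advance. A *schedule* is a word with $h$ letters $\mathtt S$ (plant a seed) and $h+1$ letters $\mathtt Z$ (take a zero-cost step of the job or coin). Let $\Gamma_k$ be the cost of following a schedule and then paying $k$ per step, with all payments ending when a jackpot appears. Thus

$$\Gamma_k=\sum_{t\ge0}w_t\ell_t,\qquad w_t=\gamma^t(1-p)^{N_0+\dots+N_{t-1}},$$

where $\ell_t\in\{0,\eta,k\}$ is the scheduled cost and $N_t$ counts the seeds activated before time $t$.

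A priority order determines a schedule that does not depend on $k$. It is the order in which the fresh seeds and the zero-cost steps would be used if all other states were ranked last. The priority policy follows this schedule until a jackpot appears or it first activates some other state. In the second case, the global state stays fixed until a jackpot appears. Meanwhile the policy plants nothing and pays at least $k\ge\ell_t$ per step. So its cost is at least $\mathbb E\Gamma_k$ for its schedule.

Replacing $\mathtt{SZ}$ by $\mathtt{ZS}$ at times $t,t+1$ changes $\Gamma_k$ by

$$-\eta(w_t-w_{t+1})+\frac p{1-p}\sum_{j\ge t+2}w_j\ell_j.\tag{16}$$

Since $hp\le1/H$, we have $\gamma^2\le w_{j+1}/w_j\le\gamma$. Also $t+1\le2h$, and $\ell_j=k$ for $j>2h$. Hence there is an absolute $c_1\in(0,1)$, independent of $a$, such that

$$\frac{c_1}H\le w_t-w_{t+1}\le\frac2H,\qquad c_1kH\le\sum_{j\ge t+2}w_j\ell_j\le kH.$$

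Take $a=c_1/8$. For $k=1$, the change (16) lies in $[c_1pH/2,\,2pH]$. For $k=a^2$, it is at most $-6a^2pH$. Its mean over $k$ is therefore negative, so $\mathbb E\Gamma_k$ is minimized by the schedule $\mathtt Z^{h+1}\mathtt S^h$.

An unrestricted policy can activate the coin first. It can then follow $\mathtt Z^{h+1}\mathtt S^h$ if $k=a^2$, and $\mathtt Z\mathtt S^h\mathtt Z^h$ if $k=1$. The first of these words is obtained from the second by $h^2$ replacements. Every priority policy thus has gap at least

$$a^2h^2\,c_1pH/2\ \ge\ c\min\{H,\delta H^3\}.\qquad\square$$
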